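\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\hH}{\widehat H}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\begin{document}
\title{The Small Bias Property of Boosted Trees:\\ Plug-in Inference and a Bootstrap Specification Test with Generated Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference with regressors generated by machine learning usually relies on orthogonalized moments and cross-fitting. We show that greedy $L_2$ boosting of trees can do without both. The algorithm has a constant learning rate below $0.48$ and a ridge penalty on the leaves proportional to the sample size. It adds the best tree of a fixed, large enough size until the gain falls below a threshold. The data are bounded and the number $p$ of covariates is fixed. If the regression function and the Riesz representer have H\"older smoothness above $p/2$, or bounded Hardy--Krause variation, then plugging the boosted fit into a smooth moment gives the usual root-$n$ expansion. The remainder is of the order of the squared error bound, one threshold serves all these classes, and the covariates need not have a density. Under further smoothness and identification conditions, we obtain a consistent wild bootstrap specification test of exact asymptotic size for index models with a boosted generated regressor.
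\end{abstract}
\textbf{Keywords}: Boosting, Generated Regressors, Small Bias Property, Bootstrap, Hypothesis Testing.\\
\textbf{JEL Classification}: C12, C14, C45

\section{Introduction}
Control functions, propensity scores and beliefs in games are conditional means that must be estimated before they can serve as regressors. Let $D\in\mathbb R$, $Z\in\mathbb R^p$ and $H(Z)=\E\{D|Z\}$. Lapenta (2022) tests
\begin{equation}\label{null}
\mathcal H_0:\ \E\{Y|\nu(X,H(Z))\}=\E\{Y|q(\beta_0,X,H(Z))\}\ \text{ for some }\beta_0\in B
\end{equation}
against its complement $\mathcal H_1$. Here $\nu$ and $q$ are known, $q$ takes values in $\mathbb R^d$, and each $q(\beta,X,H(Z))$ is a function of $\nu(X,H(Z))$. He shows that one $L_2$ boosting step on a kernel estimator gives the statistic a \emph{small bias property}: its bias is of smaller order than the error of the first step. This removes the need to undersmooth or to estimate a correction term. The argument uses the linearity of the kernel smoother, and it needs smooth densities and trimming.

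In applications, however, boosting is mostly run with trees whose splits are chosen from the residuals. The fit is then a nonlinear and discontinuous function of the data. The standard advice is not to plug it in, but to estimate a Riesz representer for each moment and to cross-fit. This paper asks whether greedy boosting has the small bias property by itself.

Our first contribution is a positive answer for the algorithm in Section \ref{sec:est}. Let $O=(Y,X,Z,D)$ be bounded and let $\psi(O,u)$ be smooth in $u$. Suppose that $H$ and the representer $a(Z)=\E\{\partial_u\psi(O,H(Z))|Z\}$ have H\"older smoothness above $p/2$ or bounded Hardy--Krause variation. Then the boosted fit $\hH$, computed on the same sample, satisfies
\begin{equation}\label{intro}
\frac1n\sum_{i=1}^n\psi(O_i,\hH(Z_i))=\frac1n\sum_{i=1}^n\Big[\psi(O_i,H(Z_i))+a(Z_i)\{D_i-H(Z_i)\}\Big]+o_P(n^{-1/2}).
\end{equation}
The algorithm uses neither $\psi$ nor the degree of smoothness. So a single generated regressor serves all such moments.

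The stopping rule makes the residuals nearly orthogonal to every tree. The difficulty is that they must be orthogonal to a precision of $o(n^{-1/2})$, which is below the noise level. We have to show that a greedy algorithm gets there while its error is still $o_P(n^{-1/4})$, although it has no constraint on the total size of its coefficients. We do so by bounding the length of the boosting path.

Our second contribution is a test of (\ref{null}) with a boosted first step. For a smooth link and an identified $\beta_0$, we prove that rerunning the algorithm on wild bootstrap data gives valid critical values. No derivative, representer or density is estimated, and no observation is trimmed.

The results have three limitations. The dimension is fixed. The leaf penalty is proportional to $n$, which is much larger than software defaults. Finally, each tree must attain a large enough fraction of the best possible gain. Exhaustive search does so in polynomial time for trees of fixed size, while top-down CART splitting carries no such guarantee beyond stumps.\\

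\noindent\textbf{Related literature}. The form of (\ref{intro}) goes back to Newey (1994); see Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2016) for generated regressors. Bickel and Ritov (2003) ask when a rate-optimal estimator can be plugged in. Newey, Hsieh and Robins (2004), Lapenta (2022) and Bruns-Smith, Xie and Feller (2025) obtain small bias from one boosting step with a \emph{linear} smoother. For general learners, Chernozhukov et al.\ (2018) and Escanciano and P\'erez-Izquierdo (2023) orthogonalize and cross-fit.

The idea that residuals orthogonal to a rich class make a plug-in estimator reliable appears in Kim et al.\ (2022). Van der Laan, Benkeser and Cai (2023) use it to prove efficiency for the undersmoothed highly adaptive lasso, whose variation is constrained explicitly. Schuler, Li and van der Laan (2022) get a rate faster than $n^{-1/4}$ by refitting boosted trees with the lasso. Ki and Guntuboyina (2026) study least squares over tree ensembles of bounded variation and leave the greedy algorithm open.

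For boosting itself, consistency and rates are studied by B\"uhlmann and Yu (2003), Zhang and Yu (2005), B\"uhlmann (2006) and Luo, Spindler and K\"uck (2016). Su, Li and Liu (2026) stop when the largest residual correlation reaches the noise level. Fang, Tan and Hooker (2025) develop inference for modified algorithms whose tree structures are independent of the responses. We know of no earlier proof of (\ref{intro}) for greedily boosted trees.

Our bound on the path builds on greedy approximation theory. The argument of DeVore and Temlyakov (1996) falls just short of what we need. We compare residuals at two different times, an idea of Konyagin and Temlyakov (1999) and Sil'nichenko (2004). See Nelson and Temlyakov (2013) and Klusowski and Siegel (2023) for shrinkage, and Livshits (2004) for interpolation classes. These papers treat noiseless approximation. Lemma \ref{path} allows for noise and for targets of infinite variation.\\

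\noindent\textbf{Organization of the paper}. Section 2 defines the estimator and states its small bias property. Section 3 presents the bootstrap test, and Section 4 gives applications. The proofs are in Appendices A and B, and auxiliary lemmas are in Appendix C.

\section{The Boosted Generated Regressor}
We write $\Pn$ and $P$ for the empirical and population means, and $\|\cdot\|_n$ and $\|\cdot\|$ for the corresponding $L_2$ norms. The operator $P$ treats estimated functions as fixed. Let $V=D-H(Z)$, and let $M$ be a known bound on $|D|$.

\subsection{The Estimator}\label{sec:est}
A \emph{tree} $\mathcal T$ is a partition of $\mathbb R^p$ into at most $L$ leaves, obtained by successive splits of the form $z_l<t$ versus $z_l\ge t$. Fix a learning rate $\eta\in(0,1)$, a leaf penalty $\rho>0$ and a search accuracy $\varpi\in(0,1]$. None of these, nor $L$, depends on $n$. The gain of a tree for a residual vector $R$ is
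\[
\operatorname{Gain}(\mathcal T,R)=\sum_{A\in\mathcal T}\frac{(\Pn R\,\I_A)^2}{\Pn\I_A+\rho}.
\]
Given a threshold $\tau>0$, start from $F_0=0$ and repeat the following for $j=0,1,\dots$
\begin{enumerate}
\item Set $R_j=D-F_j(Z)$. Find a tree $\mathcal T_j$ whose gain $\lambda_j^2$ is at least $\varpi^2$ times the largest gain.
\item If $\lambda_j\le\tau$, stop and set $\hat\jmath=j$. Otherwise put
\[
F_{j+1}=F_j+\eta\sum_{A\in\mathcal T_j}\frac{\Pn R_j\I_A}{\Pn\I_A+\rho}\,\I_A .
\]
\end{enumerate}
Each update lowers $\|R_j\|_n^2$ by at least $\eta\tau^2$, so the algorithm stops. The estimator $\hH$ is $F_{\hat\jmath}$ truncated to $[-M-1,M+1]$. This is the least squares boosting of Friedman (2001), with the gain and leaf values of Chen and Guestrin (2016) for the ridge parameter $n\rho$. Earlier trees are never refitted or rescaled.

\subsection{Assumptions and Asymptotic Behavior of the Estimator}
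Fix an interaction order $\kappa\le p$. Taking $\kappa=p$ imposes no structure.

\begin{defn}\label{def}
(a) A \emph{box} of order $\kappa$ is a product of $p$ intervals, at most $\kappa$ of which differ from $\mathbb R$. The set $\mathcal V_\kappa(T)$ consists of the finite sums $\sum_Ac_A\I_A$ over such boxes with $\sum_A|c_A|\le T$.

(b) For $0<\sigma\le1$, $\mathcal A^\sigma(M)$ consists of the functions $f$ on the support of $Z$ such that $\|f\|_\infty\le M$ and, for each real $k\ge1$, some $f_k\in\mathcal V_\kappa(Mk^{1-\sigma})$ satisfies $\|f-f_k\|_\infty\le Mk^{-\sigma}$. We put $\mathcal A^\sigma=\bigcup_M\mathcal A^\sigma(M)$.

(c) For a bounded $\chi(O)$, let $a_\chi(Z)=\E\{\chi|Z\}$. A class of such functions is \emph{regular} if it is uniformly bounded, its $\epsilon$-entropy in the supremum norm is $O(\epsilon^{-\upsilon})$ for some $\upsilon<2$, and all the $a_\chi$ lie in a single $\mathcal A^\sigma(M')$.
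\end{defn}

The linear spaces $\mathcal A^\sigma$ grow as $\sigma$ decreases. By Lemma \ref{classes}, a function of $\kappa$ coordinates with H\"older smoothness $r_H\le\kappa$ is in $\mathcal A^{r_H/\kappa}$. A right-continuous function of $\kappa$ coordinates with bounded Hardy--Krause variation is in $\mathcal A^1$, and it may have jumps. Define
\[
\Lambda(\gamma)=\gamma\left\{(3/4)^{\gamma+1}+1/3\right\}.
\]

\begin{hp}\label{A1}
The $O_i$ are iid and bounded, $L\ge\kappa+1$, and $H\in\mathcal A^\sigma$ for some $\sigma\in(1/2,3/5)$.
\end{hp}
\begin{hp}\label{A2}
$\Lambda\big(2\sigma/(1-\sigma)\big)<\varpi(2-\eta)$.
\end{hp}
\begin{hp}\label{A3}
The threshold $\tau$ may depend on the data. With probability approaching one it lies in a nonrandom interval $[\underline\tau_n,\overline\tau_n]$ such that
\[
\delta_n:=\overline\tau_n^{\,\sigma/(1+\sigma)}+\frac{(\log n)^{p+1}}{n\underline\tau_n}=o(n^{-1/4}).
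\]
\end{hp}

Assumption \ref{A1} allows $Z$ to be discrete, continuous or singular. The bound $\sigma<3/5$ excludes no smoother function, because the classes are nested.

The function $\Lambda$ increases on $[2,3]$ from $145/96$ to $499/256$. So Assumption \ref{A2} holds for all $\sigma$ close enough to $1/2$ whenever $\varpi(2-\eta)>145/96$. This covers exact search with any $\eta<47/96\approx0.489$. It also covers any search that attains two thirds of the best gain, provided $\eta\le0.1$. With exact search and $\eta\le0.05$, every $\sigma\in(1/2,3/5)$ is allowed.

Two thresholds that satisfy Assumption \ref{A3} are of particular interest. The choice
\[
\tau=n^{-3/4}(\log n)^{p+2}
\]
works for every $\sigma>1/2$, so the smoothness need not be known. It is an asymptotic prescription, and we have not optimized the logarithm. The choice $\tau=n^{-(1+\sigma)/(1+2\sigma)}$ gives $\delta_n\asymp n^{-\sigma/(1+2\sigma)}(\log n)^{p+1}$. For $\sigma=r_H/p$ this is the optimal rate of Stone (1982) up to the logarithm, so in this range no undersmoothing is needed.

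\begin{thm}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold.

(i) $\|\hH-H\|_n+\|\hH-H\|=O_P(\delta_n)$, and the number of trees is $o_P(n)$.

(ii) If $\chi$ is bounded and $a_\chi\in\mathcal A^\sigma$, then
\[
\Pn\chi(\hH-H)=\Pn a_\chi V+O_P(\delta_n^2),\qquad P\chi(\hH-H)=\Pn a_\chi V+O_P(\delta_n^2).
\]

(iii) Let $\partial_u\psi_\theta(O,u)$ be Lipschitz in $u\in[-M-1,M+1]$, uniformly in $(O,\theta)$. Suppose that the functions $\chi_\theta=\partial_u\psi_\theta(O,H(Z))$ form a regular class. Then, uniformly in $\theta$,
\[
\Pn\psi_\theta(O,\hH(Z))=\Pn\psi_\theta(O,H(Z))+\Pn a_{\chi_\theta}V+o_P(n^{-1/2}).
\]
\end{thm}

The proof is in Appendix A. Part (ii) is the small bias property. The estimator has an error of order at most $\delta_n$, but its weighted averages differ from a centered sample mean only by $O_P(\delta_n^2)$. The first expansion also covers the effect of reusing the sample, since $\chi$ may depend on $D$.

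The boundary $\sigma=1/2$ is not specific to boosting. A first step that can be plugged into every smooth functional must handle $h\mapsto\|h-H\|^2$, whose derivative at $H$ is zero. Its error must therefore be $o_P(n^{-1/4})$. By Stone's lower bound, no estimator achieves this uniformly over a H\"older ball with $r_H\le p/2$. We do not claim that (i) is optimal for $\sigma\ge3/5$. In particular, we do not settle whether boosting attains the minimax rate under bounded variation.

\section{The Bootstrap Test}
Let $\mathcal W\subset\mathbb R^d$ be a compact cube containing $q(\beta,X,u)$ for all $\beta\in B$ and $|u|\le M+1$. Let $\|\cdot\|_{C^r}$ be the H\"older norm of order $r$ on $\mathcal W$, and put $\mathcal G=\{G:\|G\|_{C^r}\le M_G\}$. For $\theta=(\beta,G)\in B\times\mathcal G$ define
\[
m_\theta(x,u)=G(q(\beta,x,u)),\qquad \varphi_s(x,u)=\exp\{s^T\nu(x,u)\}.
\]
The weight is that of Bierens (1990). The index $s$ ranges over a compact cube centered at the origin, on which the finite measure $\mu$ has a positive density.\\

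\noindent\textbf{First step estimation}. Compute $\hH$ as in Section \ref{sec:est}.\\

\noindent\textbf{Second step estimation}. For each $\beta$, let $\widehat G_\beta$ minimize $\Pn[Y-m_{\beta,G}(X,\hH(Z))]^2$ over $G\in\mathcal G$. This is a convex problem.\\

\noindent\textbf{Third step estimation}. Put
\[
U_n(s,\beta)=\Pn[Y-m_{\beta,\widehat G_\beta}(X,\hH(Z))]\,\varphi_s(X,\hH(Z)),\qquad S_n=n\min_{\beta\in B}\int U_n(s,\beta)^2d\mu(s).
\]
Let $\widehat\beta$ be a minimizer, $\widehat\theta=(\widehat\beta,\widehat G_{\widehat\beta})$ and $\widehat m_i=m_{\widehat\theta}(X_i,\hH(Z_i))$.\\

The last two steps differ from the kernel steps of Lapenta (2022), and they have no random denominator. Minimizing the statistic over $\beta$ follows Dom\'inguez and Lobato (2015). For resampling we use Lapenta's scheme, with the same weight in both equations:
\[
Y_i^*=\widehat m_i+\xi_i(Y_i-\widehat m_i),\qquad D_i^*=\hH(Z_i)+\xi_i(D_i-\hH(Z_i)).
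\]
The $\xi_i$ are iid, bounded and independent of the data, with mean zero and variance one. The three steps are repeated on $(Y_i^*,X_i,Z_i,D_i^*)$ with the same $\tau$, and all trees are grown anew. This gives $\hH^*$ and $S_n^*$. The test rejects when $S_n$ exceeds the conditional $1-\alpha$ quantile $\widehat c_{1-\alpha}$ of $S_n^*$.

From now on, $m_\theta$, $\varphi_s$ and their derivatives are evaluated at $(X,H(Z))$ when arguments are omitted. Under $\mathcal H_0$ let $W=q(\beta_0,X,H(Z))$, $G_0(W)=\E\{Y|W\}$, $\theta_0=(\beta_0,G_0)$ and
\begin{gather*}
\varepsilon=Y-G_0(W),\qquad \iota_s(W)=\E\{\varphi_s|W\},\qquad \varphi_s^\perp=\varphi_s-\iota_s(W),\\
\dot m=\partial_\beta m_{\theta}|_{\theta=\theta_0},\qquad \Gamma_s=P\varphi_s^\perp\dot m,\qquad a_{s,\theta}(Z)=\E\{\varphi_s^\perp\partial_um_\theta|Z\}.
\end{gather*}

\begin{hp}\label{A4}
(i) $\E\{Y|X,Z\}=\E\{Y|\nu(X,H(Z))\}$. (ii) $\nu$ and $q$ are twice continuously differentiable, and $B$ is compact and convex. (iii) $r\ge2$ and $r>1+d/2$.
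\end{hp}
\begin{hp}\label{A5}
If $\mathcal H_0$ holds, then: (i) it holds for exactly one $\beta_0$, which is interior to $B$, and $\E\operatorname{Var}(\dot m|W)$ is nonsingular; (ii) $W$ has a Lebesgue density; (iii) $G_0$ and $\iota_s$ have versions with $\|G_0\|_{C^r}<M_G$ and $\sup_s\|\iota_s\|_{C^r}<\infty$; (iv) all the $a_{s,\theta}$ lie in a single $\mathcal A^\sigma(M')$.
\end{hp}

The index restriction and the smoothness of $G_0$ and $\iota_s$ have counterparts in Lapenta (2022). Here the density of $W$ need not be smooth or bounded, but the researcher must supply the bound $M_G$. Section 4 gives sufficient conditions for Assumption \ref{A5}(iv). Finally, let $a_s=a_{s,\theta_0}$ and
\[
\ell_s=\varepsilon\varphi_s^\perp-a_s(Z)V,\qquad \mathcal Q(f)=\min_b\int(f_s-\Gamma_s^Tb)^2d\mu(s),
\]
and let $\mathbb G$ be the centered Gaussian process with covariance $P\ell_s\ell_{s'}$.

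\begin{thm}\label{test}
Let Assumptions \ref{A1}--\ref{A5} hold, and let $\alpha\in(0,1)$.

(i) Under $\mathcal H_0$, $S_n=\mathcal Q(\sqrt n\,\Pn\ell)+o_P(1)$ and $S_n^*=\mathcal Q(\sqrt n\,\Pn\xi\ell)+o_P(1)$, jointly in the data and the weights.

(ii) Under $\mathcal H_0$, if $\mathcal Q(\mathbb G)$ is not almost surely zero, then $\Pr(S_n>\widehat c_{1-\alpha})\to\alpha$.

(iii) Under $\mathcal H_1$, $\Pr(S_n>\widehat c_{1-\alpha})\to1$.
\end{thm}

The proof is in Appendix B. The term $a_s(Z)V$ is the effect of generating the regressor, and it involves the derivative of the link. The bootstrap reproduces it without any assumption that the bootstrap trees resemble the original ones.

\section{Main Applications}
Throughout this section $\kappa=p$, so trees have at least $p+1$ leaves available.\\

\noindent\textbf{Sample selection and games}. Suppose that $X$ is a subvector of $Z$ and that $H$ is a propensity score or the choice probability of a rival. The index is $(\beta^TX,H(Z))$ or a linear combination of $X$ and $H(Z)$. Let $H$ have H\"older smoothness $r_H>p/2$, let $\nu$ and $q$ be infinitely differentiable, and let $r\ge r_H+1$. Under Assumption \ref{A5}(iii), $a_{s,\theta}=\varphi_s^\perp\partial_um_\theta$ is built from products and compositions of H\"older functions. It is therefore H\"older of order $r_H$, uniformly in $(s,\theta)$, and Assumption \ref{A5}(iv) holds for every $\sigma\le r_H/p$.\\

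\noindent\textbf{Control functions}. Here $X=(D,Z_1)$, with $Z_1$ a subvector of $Z$, and the index involves $D-H(Z)$. Suppose that $V$ is independent of $Z$. The preceding argument applies for each fixed value of $V$, and integrating over $V$ gives Assumption \ref{A5}(iv) under the same conditions.\\

\noindent\textbf{Treatment effects}. Theorem \ref{main} also applies outside testing. Let $I\in\{0,1\}$ be a treatment, $\pi(Z)=\E\{I|Z\}$ and $H_t(Z)=\E\{Y|Z,I=t\}$. Let $\hH_t$ be the boosted regression of $Y$ on $Z$ in arm $t$.

\begin{cor}\label{ate}
Let Assumptions \ref{A1}--\ref{A3} hold in each arm, and let $1/\pi$ and $1/(1-\pi)$ belong to $\mathcal A^\sigma$. Then
\[
\Pn(\hH_1-\hH_0)=\Pn\Big[H_1-H_0+\frac{I(Y-H_1)}{\pi}-\frac{(1-I)(Y-H_0)}{1-\pi}\Big]+o_P(n^{-1/2}).
\]
\end{cor}
Under unconfoundedness, the average difference of two boosted fits thus attains the efficiency bound of Hahn (1998), with no estimate of the propensity score.

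\appendix
\section*{Appendix}
We include the weight $\xi$ in $O$, so that $\chi$ and $\psi_\theta$ may depend on it. Constants $C$ do not depend on $n$ and may change from line to line. We write $\delta=\delta_n$ and $\ip xy=\Pn xy$, and we identify functions with their vectors of sample values. Assumption \ref{A3} implies $n^{-3/4}\le\underline\tau_n\le\overline\tau_n\le n^{-1/2}$ and $\delta\ge n^{-1/2}$ for large $n$. We use standard empirical process results from van der Vaart and Wellner (1996) and Boucheron, Lugosi and Massart (2013). In particular, a bounded class with the entropy in Definition \ref{def}(c) is Donsker.

\section{Asymptotic Analysis}
Let $\mathcal D$ be the set of functions $\sum_{A\in\mathcal T}c_A\I_A$, where $\mathcal T$ is a tree and $\sum_Ac_A^2(\Pn\I_A+\rho)\le1$. This set is symmetric, and $\|g\|_n\le1$ for $g\in\mathcal D$. Define the seminorm $J(x)=\max_{g\in\mathcal D}\ip xg$. By the Cauchy--Schwarz inequality, $J(R)^2$ is the largest gain for $R$. So the algorithm satisfies $J(R_j)\le\lambda_j/\varpi$ for $j\le\hat\jmath$ and, for $j<\hat\jmath$,
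\[
F_{j+1}=F_j+\eta\lambda_jg_j,\qquad g_j\in\mathcal D,\qquad \ip{R_j}{g_j}=\lambda_j .
\]
The length of the path is $t_j=\eta\sum_{i<j}\lambda_i$. For $j\le j'$ we have $|\ip x{F_{j'}-F_j}|\le(t_{j'}-t_j)J(x)$.

On the sample, the indicator of a box of order $\kappa$ is a signed sum of at most $2^\kappa$ indicators of orthants in at most $\kappa$ coordinates. Each such orthant is a leaf of a tree with at most $\kappa+1$ leaves. Hence
\begin{equation}\label{dict}
|\ip xf|\le2^\kappa\sqrt{1+\rho}\;T\,J(x)\ \text{ for }f\in\mathcal V_\kappa(T),\qquad\text{while}\qquad\mathcal D\subset\mathcal V_p(\sqrt{L/\rho}).
\end{equation}

\subsection{The Length of the Boosting Path}
\begin{lem}\label{path}
Let $\gamma\in[2,3]$ satisfy $\Lambda(\gamma)<\varpi(2-\eta)$. There is a constant $c>0$, depending only on $(\gamma,\varpi,\eta)$, with the following property. Run the algorithm on a response vector $h+w$. Let $E\ge0$ be a nonincreasing function such that
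\[
\ip hx\le uJ(x)+E(u)\|x\|_n\quad\text{for all $u>0$ and all $x\in\mathbb R^n$}.
\]
If $T>0$ and
\[
J(w)\le c\tau,\qquad \int_0^1E(Tv)^2v^{\gamma-1}dv\le c\tau T,
\]
then $t_{\hat\jmath}\le2T$ and $\|h-F_{\hat\jmath}\|_n^2\le15\tau T$.
\end{lem}

\begin{proof}
Write $\Lambda=\Lambda(\gamma)$. Since $\Lambda>3/2$, we have $\varpi>3/4$. Choose $\epsilon\in(0,1/2)$ so small that
\[
K:=\frac{\varpi(1-\epsilon)(2-\eta-2\epsilon)}{(1+\epsilon)^2}>\Lambda,
\]
and take $c<\min\{\epsilon,(K-\Lambda)\epsilon^4/3\}$. Put $x_j=h-F_j=R_j-w$. For $j<\hat\jmath$ we have $J(w)\le\epsilon\lambda_j$. Therefore $\ip{x_j}{g_j}\ge(1-\epsilon)\lambda_j$, and
\begin{equation}\label{energy}
J(x_j)\le\frac{1+\epsilon}{\varpi}\lambda_j,\qquad
\|x_{j+1}\|_n^2\le\|x_j\|_n^2-(2-\eta-2\epsilon)\lambda_j(t_{j+1}-t_j).
\end{equation}
Suppose that $t_{\hat\jmath}>2T$. Set $\lambda(u)=\lambda_j$ for $t_j\le u<t_{j+1}$, so that $\lambda>\tau$ on $[0,2T]$.

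We first compare two times. Fix $u\in(0,4T/3]$, and let $j\le j'<\hat\jmath$ be the steps that contain $u$ and $4u/3$. Then
\begin{align*}
\|x_j\|_n^2&=\ip{h-F_j}{x_{j'}}+\ip{x_j}{F_{j'}-F_j}\\
&\le(\epsilon u+t_j)J(x_{j'})+E(\epsilon u)\|x_{j'}\|_n+(t_{j'}-t_j)J(x_j).
\end{align*}
We have $t_j\le u$, $t_{j'}\le4u/3$ and $\|x_{j'}\|_n\le\|x_j\|_n$. So (\ref{energy}) gives
\[
(1-\epsilon)\|x_j\|_n^2\le\frac{(1+\epsilon)^2}{\varpi}\Big\{u\lambda(4u/3)+\frac u3\lambda(u)+(u-t_j)\lambda(u)\Big\}+\frac{E(\epsilon u)^2}{\epsilon}.
\]
On the other hand, summing (\ref{energy}) from $j$ to $\hat\jmath-1$ gives
\[
\|x_j\|_n^2\ge(2-\eta-2\epsilon)\Big\{(u-t_j)\lambda(u)+\int_u^{2T}\lambda(v)dv\Big\}.
\]
Since $K>1$, the terms in $u-t_j$ can be dropped, and we obtain
\begin{equation}\label{hardy}
K\int_u^{2T}\lambda(v)dv\le u\lambda(4u/3)+\frac u3\lambda(u)+\frac{E(\epsilon u)^2}{\epsilon}.
\end{equation}

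Next we average over $u$. Let $\omega(u)=\gamma\min(u/T,1)^\gamma\,\I\{u\le4T/3\}$ and $\Omega(v)=\int_0^v\omega(u)du/u$. We claim that
\begin{equation}\label{weight}
\tfrac34\omega(3v/4)+\tfrac13\omega(v)\le\Lambda\,\Omega(v)\quad\text{for all }v>0.
\end{equation}
For $v\le T$ this is an equality. At $v=4T/3$ the left side is $13\gamma/12$. With $y=\gamma\log(4/3)<8/9$, the right side is
\[
\gamma\big(\tfrac34e^{-y}+\tfrac13\big)(1+y)\ge\gamma\big\{\tfrac34(1-y^2/2)+\tfrac13(1+y)\big\}\ge13\gamma/12 .
\]
Between these two points the left side is convex in $\log v$ and the right side is linear in $\log v$. For $v>4T/3$ the left side is at most $3\gamma/4$ and $\Omega$ is constant. This proves (\ref{weight}).

Multiply (\ref{hardy}) by $\omega(u)/u$ and integrate. By Fubini's theorem and (\ref{weight}),
\[
(K-\Lambda)\int_0^{2T}\lambda(v)\Omega(v)dv\le\frac1\epsilon\int E(\epsilon u)^2\omega(u)\frac{du}u
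\le\frac{\gamma}{\epsilon^{1+\gamma}}\int_0^1E(Tv)^2v^{\gamma-1}dv\le\frac{3c\tau T}{\epsilon^4}.
\]
The left side is at least $(K-\Lambda)\tau T$, because $\Omega\ge1$ on $[T,2T]$. This contradicts the choice of $c$, so $t_{\hat\jmath}\le2T$.

Finally, $x=x_{\hat\jmath}$ satisfies $J(x)\le\tau/\varpi+c\tau\le2\tau$. Hence
\[
\|x\|_n^2=\ip{h-F_{\hat\jmath}}x\le6\tau T+E(T)\|x\|_n .
\]
By monotonicity $E(T)^2\le\gamma c\tau T\le3\tau T$, and so $\|x\|_n^2\le12\tau T+E(T)^2\le15\tau T$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
We prove a more general statement, which also covers the bootstrap. Let $\zeta$ be either $1$ or $\xi$, and let $e$ be any random vector with $\|e\|_n=O_P(\delta)$. Run the algorithm on
\[
D^\circ=H+\zeta V+e.
\]
Call the last iterate $F$ and its truncation $H^\circ$. We show that (i) holds for $H^\circ$, and that
\begin{equation}\label{gen}
\Pn\chi(H^\circ-H)=\Pn a_\chi(\zeta V+e)+\text{remainder}.
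\end{equation}
For a single $\chi$ the remainder is $O_P(\delta^2)$, also when $P$ replaces $\Pn$ on the left. Uniformly over a regular class it is $o_P(n^{-1/2})$.

\emph{Step 1: splitting the noise.} Apply Lemma \ref{boxes} with $k=\lceil(\log n)^{p+2}/(n\underline\tau_n^2)\rceil$, so that $2\le k\le n$ for large $n$. Let $\Pi$ be the resulting projection, which depends only on the $Z_i$. Put $w=\zeta V-\Pi(\zeta V)$ and $h=D^\circ-w$. Given the $Z_i$, the $\zeta_iV_i$ are independent, bounded and centered. Hence
\[
\E\|\Pi(\zeta V)\|_n^2\le Ck(\log n)^p/n\le C\delta^2,
\]
and $\|h-H\|_n=O_P(\delta)$. For a box $A$ we have $\ip w{\I_A}=\ip{\zeta V}{\I_A-\Pi\I_A}$. This is conditionally sub-Gaussian with variance factor $C(\log n)^p/(kn)$. Boxes cut out at most $(n+1)^{2p}$ subsets of the sample. So by (\ref{dict}),
\[
J(w)\le C\max_A|\ip w{\I_A}|=O_P\Big(\sqrt{(\log n)^{p+1}/(kn)}\Big)=o_P(\underline\tau_n).
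\]

\emph{Step 2: the size of the fit.} By Assumption \ref{A2} we can choose $\gamma\in(2\sigma/(1-\sigma),3]$ with $\Lambda(\gamma)<\varpi(2-\eta)$. Consider the event on which $\tau\in[\underline\tau_n,\overline\tau_n]$, $J(w)\le c\tau$ and $\|h-H\|_n\le K\delta$. Its probability is eventually close to one if $K$ is large.

On this event, Definition \ref{def}(b) and (\ref{dict}) show that Lemma \ref{path} may be used with
\[
E(u)=Cu^{-\sigma/(1-\sigma)}+K\delta.
\]
For small $u$ this follows from $\|H\|_n\le M$. Take $T=C_K\delta^2/\tau$ with $C_K\ge1$. Since $\delta\ge\tau^{\sigma/(1+\sigma)}$, we have $T^{-\sigma/(1-\sigma)}\le\delta$. The integral in the lemma is thus at most $C(1+K^2)\delta^2$, which is below $c\tau T$ when $C_K$ is large. We conclude that
\begin{equation}\label{size}
\|F-H\|_n=O_P(\delta),\qquad t_{\hat\jmath}=O_P(\delta^2/\underline\tau_n),\qquad F\in\mathcal V_p(Ct_{\hat\jmath}).
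\end{equation}
Also $\hat\jmath\le t_{\hat\jmath}/(\eta\tau)=O_P(\delta^2/\underline\tau_n^2)=o_P(n)$. Truncation does not increase the error, and Lemma \ref{local}(i) gives $\|H^\circ-H\|=O_P(\delta)$. This proves (i).

\emph{Step 3: small bias.} Consider $N$ uniformly bounded functions $\chi$ whose representers $a=a_\chi$ lie in $\mathcal A^\sigma(M')$. Let $a_k$ be the approximant in Definition \ref{def}(b), now with $k=\delta^{-1/\sigma}$. Then
\[
\Pn a(D^\circ-F)=\Pn a_kR_{\hat\jmath}+\Pn(a-a_k)\zeta V+\Pn(a-a_k)(H+e-F).
\]
By the stopping rule and (\ref{dict}), the first term is at most $C\tau\delta^{-(1-\sigma)/\sigma}\le C\delta^2$ in absolute value. We have $\|a-a_k\|_\infty\le M'\delta$. So the second term is $O_P(\delta\sqrt{\log(2N)/n})$ by Hoeffding's inequality, and the third is $O_P(\delta^2)$ by (\ref{size}). Since $|H|\le M$, we also have
\[
|F-H^\circ|\le(|F-H|-1)_+\le(F-H)^2.
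\]
Thus, uniformly over the $N$ functions,
\[
\Pn a(H^\circ-H)=\Pn a(\zeta V+e)+O_P(\delta^2+\log(2N)/n).
\]
Now $P\chi(H^\circ-H)=Pa(H^\circ-H)$. By (\ref{size}) and Lemma \ref{local}(ii), applied to the functions $\chi$ and $a$, this number differs from both $\Pn\chi(H^\circ-H)$ and $\Pn a(H^\circ-H)$ by $O_P(\delta^2+\log(2N)/n)$. So (\ref{gen}) holds with that remainder. The case $N=1$, $\zeta=1$, $e=0$ is (ii).

\emph{Step 4: uniformity.} A regular class has an $n^{-1/4}$-net with $\log N=O(n^{\upsilon/4})=o(\sqrt n)$. On the net, the remainder in (\ref{gen}) is $o_P(n^{-1/2})$. Replacing $\chi$ by its nearest net point changes $\Pn\chi(H^\circ-H)$ and $\Pn a_\chi e$ by $O_P(n^{-1/4}\delta)$. It changes $\Pn a_\chi\zeta V$ by $o_P(n^{-1/2})$, because the centered class $\{a_\chi\zeta V\}$ inherits the entropy bound and is Donsker. This proves the uniform version of (\ref{gen}). Part (iii) follows from a Taylor expansion of $\psi_\theta$, whose remainder is at most $C\|\hH-H\|_n^2$. \qed

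\subsection{Proof of Corollary \ref{ate}}
Condition on the treatments. The arms are then independent iid samples of sizes $n_1$ and $n_0$ from laws $P_1$ and $P_0$. With $\bar\pi=\E I$, the density ratio of $Z$ is $\chi=dP_0/dP_1=(1/\pi-1)\bar\pi/(1-\bar\pi)$.

By the first expansion in Theorem \ref{main}(ii), the mean of $\hH_1-H_1$ over the treated equals their mean of $Y-H_1$, up to $o_P(n^{-1/2})$. By independence and Chebyshev's inequality, its mean over the untreated is $P_1\chi(\hH_1-H_1)+O_P(\delta/\sqrt n)$. By the second expansion, this is the treated mean of $\chi(Y-H_1)$, up to $o_P(n^{-1/2})$. Weighting the two means by $n_1/n$ and $n_0/n$, and using $n_1/n\to\bar\pi$, gives
\[
\Pn(\hH_1-H_1)=\Pn I(Y-H_1)/\pi+o_P(n^{-1/2}).
\]
The other arm is symmetric. \qed

\section{Bootstrap Analysis}
We treat the sample and the bootstrap together. Let $(Y^\circ,H^\circ,\zeta,\bar\zeta)$ stand for either $(Y,\hH,1,1)$ or $(Y^*,\hH^*,\xi,1+\xi)$.

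\begin{lem}\label{boot}
Under Assumptions \ref{A1}--\ref{A3}, $\|H^\circ-H\|_n=o_P(n^{-1/4})$. For $\psi_\theta$ as in Theorem \ref{main}(iii), uniformly in $\theta$,
\[
\Pn\psi_\theta(O,H^\circ(Z))=\Pn\psi_\theta(O,H(Z))+\Pn\bar\zeta a_{\chi_\theta}V+o_P(n^{-1/2}).
\]
\end{lem}
\begin{proof}
Only the bootstrap case is new. We have $D^*=H+\xi V+e$ with $e=(1-\xi)(\hH-H)$, so the general statement of Appendix A applies. The class $\{(1-\xi)a_{\chi_\theta}\}$ is regular, with representers $a_{\chi_\theta}$. The sample version of (\ref{gen}) therefore gives $\Pn a_{\chi_\theta}e=\Pn a_{\chi_\theta}V+o_P(n^{-1/2})$. Insert this into the bootstrap version of (\ref{gen}) and expand $\psi_\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{test}}
A superscript $\circ$ on a function of $(x,u)$ means evaluation at $(X,H^\circ(Z))$. We write $U^\circ$ for the process $U_n$ in either case. We use the following fact: if $f$ is bounded and $Pf\varphi_s=0$ for $\mu$-almost all $s$, then $\E\{f|\nu(X,H(Z))\}=0$. It follows from uniqueness of Laplace transforms.\\

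$(i)$ Let $m_0=G_0(W)$ and $\phi_{s,\beta}(x,u)=\varphi_s(x,u)-\iota_s(q(\beta,x,u))$. The families $m_\theta$, $\phi_{s,\beta}$ and their derivatives in $u$ are bounded and Lipschitz in $(\beta,u)$. Their entropy in the supremum norm is $O(\epsilon^{-d/(r-1)})$, and $d/(r-1)<2$. So all the classes below are Donsker. Lemma \ref{boot} applies to $\varphi_s^\perp m_\theta(X,u)$ by Assumption \ref{A5}(iv). It applies to $\zeta\varepsilon m_\theta(X,u)$ and $\zeta\varepsilon\phi_{s,\beta}(X,u)$ with representer zero, since $\E\{\varepsilon|X,Z\}=0$.

We have $Y^\circ=m_0+\zeta\varepsilon+e$, where $e=0$ in the sample and $e=(1-\xi)(\widehat m-m_0)$ in the bootstrap. The argument needs $\|e\|_n=o_P(n^{-1/4})$. We run it first for the sample, which supplies this bound for the bootstrap.

Let $\beta$ be any random sequence converging in probability to $\beta_0$. Let $G$ be the second step estimator at $\beta$, and put
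\[
\theta=(\beta,G),\qquad \Delta=m_\theta^\circ-m_{\beta,G_0}^\circ,\qquad b_n=n^{-1/2}+|\beta-\beta_0|.
\]
All remainders below are uniform in $s$.

\emph{Step 1: the link.} By convexity of $\mathcal G$,
\begin{equation}\label{vi}
\ip{Y^\circ-m_\theta^\circ}{m_{\beta,G'}^\circ-m_\theta^\circ}\le0\quad\text{for all }G'\in\mathcal G.
\end{equation}
Taking $G'=G_0$ gives
\begin{equation}\label{basic}
\|\Delta\|_n^2\le\ip{Y^\circ-m_{\beta,G_0}^\circ}{\Delta}\le\Pn\zeta\varepsilon\Delta+\{C|\beta-\beta_0|+o_P(n^{-1/4})\}\|\Delta\|_n .
\end{equation}
By Lemma \ref{boot}, $\Pn\zeta\varepsilon\Delta=\Pn\zeta\varepsilon(m_\theta-m_{\beta,G_0})+o_P(n^{-1/2})$, which is $O_P(n^{-1/2})$. So $\|\Delta\|_n=o_P(1)$, and the uniform law of large numbers gives $\|m_\theta-m_0\|=o_P(1)$. Equicontinuity then improves the bound to $\Pn\zeta\varepsilon\Delta=o_P(n^{-1/2})$. Hence every member of (\ref{basic}) is $O_P(|\beta-\beta_0|^2)+o_P(n^{-1/2})$, and
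\begin{equation}\label{rate}
\|m_\theta^\circ-m_0\|_n=O_P(|\beta-\beta_0|)+o_P(n^{-1/4}).
\end{equation}

The set $\mathcal G$ is compact in $C^1(\mathcal W)$. Two $C^1$ functions have the same gradient almost everywhere on the set where they agree, and $W$ has a density. So $\|G(W)-G_0(W)\|=o_P(1)$ implies
\begin{equation}\label{grad}
\|\nabla G(W)-\nabla G_0(W)\|=o_P(1).
\end{equation}

\emph{Step 2: projecting the weight.} By Assumption \ref{A5}(iii), $G_0\pm c_0\iota_s\in\mathcal G$ for some $c_0>0$ and all $s$. With these choices of $G'$, (\ref{vi}) yields
\[
c_0\big|\Pn(Y^\circ-m_\theta^\circ)\,\iota_s(q(\beta,X,H^\circ(Z)))\big|\le\ip{Y^\circ-m_\theta^\circ}{\Delta}\le\ip{Y^\circ-m_{\beta,G_0}^\circ}{\Delta}=o_P(b_n).
\]
Thus $U^\circ(s,\beta)=\Pn(\zeta\varepsilon+e+m_0-m_\theta^\circ)\phi_{s,\beta}^\circ+o_P(b_n)$. We can replace $\phi_{s,\beta}^\circ$ by $\varphi_s^\perp$. For the term in $\zeta\varepsilon$, use Lemma \ref{boot} and then equicontinuity. For the other terms, use the Cauchy--Schwarz inequality, (\ref{rate}) and $\|\phi_{s,\beta}^\circ-\varphi_s^\perp\|_n\le C|\beta-\beta_0|+o_P(n^{-1/4})$. We obtain
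\begin{equation}\label{U}
U^\circ(s,\beta)=\Pn\zeta\varepsilon\varphi_s^\perp+\Pn e\varphi_s^\perp-\Pn\varphi_s^\perp(m_\theta^\circ-m_0)+o_P(b_n).
\end{equation}

\emph{Step 3: the generated regressor.} By (\ref{grad}), $\sup_s\|a_{s,\theta}-a_s\|=o_P(1)$. So Lemma \ref{boot} and equicontinuity give
\[
\Pn\varphi_s^\perp(m_\theta^\circ-m_0)=P\varphi_s^\perp(m_\theta-m_0)+\Pn\bar\zeta a_sV+o_P(n^{-1/2}).
\]
Since $\E\{\varphi_s^\perp|W\}=0$, the first term equals $P\varphi_s^\perp(m_{\beta,G}-m_{\beta_0,G})$. Expanding in $\beta$ and using (\ref{grad}) again,
\begin{equation}\label{lin}
\Pn\varphi_s^\perp(m_\theta^\circ-m_0)=\Gamma_s^T(\beta-\beta_0)+\Pn\bar\zeta a_sV+o_P(b_n).
\end{equation}

\emph{Step 4: the sample statistic.} By (\ref{U}) and (\ref{lin}),
\begin{equation}\label{exp}
U_n(s,\beta)=\Pn\ell_s-\Gamma_s^T(\beta-\beta_0)+o_P(b_n).
\end{equation}
Taking $\beta=\beta_0$ shows that $S_n=O_P(1)$. By the uniform law of large numbers, the continuous function $\theta\mapsto\int\{P(m_0-m_\theta)\varphi_s\}^2d\mu$ is then $o_P(1)$ at $\widehat\theta$. On the compact set $B\times\mathcal G$ it vanishes only if $m_\theta=m_0$ almost surely, which forces $\beta=\beta_0$. Hence $\widehat\beta$ is consistent.

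If $\Gamma_s^Tb=0$ for $\mu$-almost all $s$, then $b^T\dot m=\E\{b^T\dot m|W\}$, because $\dot m$ is a function of $\nu(X,H(Z))$. So $b=0$ by Assumption \ref{A5}(i), and $\int\Gamma_s\Gamma_s^Td\mu$ is nonsingular. Therefore (\ref{exp}) gives $\widehat\beta-\beta_0=O_P(n^{-1/2})$.

Now evaluate (\ref{exp}) at $\widehat\beta$, and also at the minimizer of its leading term, which lies in $B$ with probability approaching one. The first gives a lower bound for $S_n$ and the second an upper bound, both equal to $\mathcal Q(\sqrt n\,\Pn\ell)+o_P(1)$. Moreover, (\ref{rate}) gives $\|\widehat m-m_0\|_n=o_P(n^{-1/4})$.

\emph{Step 5: the bootstrap statistic.} The sample version of (\ref{lin}) holds with the same proof when $(1-\xi)\varphi_s^\perp$ replaces $\varphi_s^\perp$ on the left. At $\widehat\beta$ it reads
\[
\Pn e\varphi_s^\perp=\Gamma_s^T(\widehat\beta-\beta_0)+\Pn a_sV+o_P(n^{-1/2}).
\]
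Inserting this and the bootstrap version of (\ref{lin}) into (\ref{U}) gives
\[
U_n^*(s,\beta)=\Pn\xi\ell_s-\Gamma_s^T(\beta-\widehat\beta)+o_P(b_n).
\]
The argument of Step 4 now yields the expansion of $S_n^*$.\\

$(ii)$ The class $\{\ell_s\}$ is centered and Donsker, and $\mathcal Q$ is continuous. So $S_n$ converges in law to $\mathcal Q(\mathbb G)$. By the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6), the conditional law of $S_n^*$ converges in probability to the same limit. This limit is a nontrivial weighted sum of independent $\chi^2_1$ variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$, and the claim follows.\\

$(iii)$ Under $\mathcal H_1$ the continuous function $\theta\mapsto\int\{P(Y-m_\theta)\varphi_s\}^2d\mu$ has no zero on the compact set $B\times\mathcal G$. So $S_n/n$ is bounded away from zero with probability approaching one.

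Let $\theta^*$ consist of $\widehat\beta$ and the bootstrap link estimated at $\widehat\beta$. Comparing its sum of squares with that of $\widehat\theta$ gives
\[
\|m_{\theta^*}^\circ-\widehat m\|_n^2\le\|m_{\widehat\theta}^\circ-\widehat m\|_n^2+2\Pn\xi(Y-\widehat m)(m_{\theta^*}^\circ-m_{\widehat\theta}^\circ).
\]
The right side is $o_P(1)$ by Lemma \ref{boot} and the uniform law of large numbers. For the same reasons,
\[
U_n^*(s,\widehat\beta)=\Pn\xi(Y-m_{\widehat\theta})\varphi_s+o_P(1)=o_P(1).
\]
So $S_n^*/n=o_P(1)$ and $\widehat c_{1-\alpha}/n=o_P(1)$. \qed

\section{Auxiliary Lemmas}
\begin{lem}\label{classes}
Let $Z$ be bounded, and let $f$ depend on $\kappa$ coordinates and be defined on a cube containing their support. (i) If $f$ is right-continuous with bounded Hardy--Krause variation, then $f\in\mathcal A^1$. (ii) If $f$ is H\"older of order $r_H\le\kappa$, then $f\in\mathcal A^{r_H/\kappa}(C\|f\|_{C^{r_H}})$.
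\end{lem}
\begin{proof}
$(i)$ Such an $f$ is the distribution function of a finite signed measure (Aistleitner and Dick, 2015). Apply the Glivenko--Cantelli theorem to its positive and negative parts. This shows that $f$ is a uniform limit of elements of $\mathcal V_\kappa(T)$, where $T$ is the total variation of the measure.

$(ii)$ Normalize the norm to one, and extend $f$ to a compactly supported H\"older function on $\mathbb R^\kappa$. Let $f_b$ be its convolution with a smooth, compactly supported kernel of order above $r_H$ and bandwidth $b=k^{-1/\kappa}$. Subtracting a Taylor polynomial of degree less than $r_H$ gives $\|f-f_b\|_\infty\le Cb^{r_H}$ and $\|\partial_1\cdots\partial_\kappa f_b\|_\infty\le Cb^{r_H-\kappa}$. So $f_b$ is the distribution function of a signed measure of total variation at most $Ck^{1-r_H/\kappa}$. Conclude as in (i).
\end{proof}

\begin{lem}\label{boxes}
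For any points $Z_1,\dots,Z_n$ and any integer $k\ge2$, there is an orthogonal projection $\Pi$ on $\mathbb R^n$ of rank at most $Ck(\log k)^p$ such that $\|\I_A-\Pi\I_A\|_n^2\le C(\log k)^p/k$ for every box $A$. The constant depends only on $p$.
\end{lem}
\begin{proof}
Using empirical quantiles, cut each axis into at most $2k$ consecutive cells. Each cell is either a single point or an interval of empirical mass at most $1/k$. Add empty cells to reach $2^l\le4k$ cells, and group the cells into dyadic blocks.

The products of dyadic blocks form $(l+1)^p$ partitions of $\mathbb R^p$. Each partition has at most $k$ members of mass at least $1/k$. Let $\Pi$ project onto the span of the indicators of all these members.

Given a box, discard on each axis the at most two cells that its side covers only in part. This removes mass at most $2p/k$. What remains is a disjoint union of at most $(2l)^p$ products of dyadic blocks. Discarding those of mass below $1/k$ removes at most $(2l)^p/k$ more, and leaves an indicator in the range of $\Pi$.
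\end{proof}

The next proof contains an entropy bound of the type found in Blei, Gao and Li (2007) and Bibaut and van der Laan (2019).

\begin{lem}\label{local}
Let Assumptions \ref{A1} and \ref{A3} hold, and fix $K\ge1$. Let $\mathcal U$ consist of the functions $\bar F-H$, where $\bar F$ is the truncation of some $F\in\mathcal V_p(K\delta^2/\underline\tau_n)$. Put $\mathcal U_n=\{f\in\mathcal U:\|f\|_n\le K\delta\}$.

(i) $\sup_{f\in\mathcal U_n}\|f\|=O_P(\delta)$.

(ii) For any $N=N_n$ nonrandom, uniformly bounded functions $\chi_l$,
\[
\max_{l\le N}\sup_{f\in\mathcal U_n}|(\Pn-P)\chi_lf|=O_P(\delta^2+\log(2N)/n).
\]
\end{lem}
\begin{proof}
Constants may depend on $K$. Let $T=K\delta^2/\underline\tau_n$, so that $T\to\infty$, $T\le n$ eventually, and $T(\log n)^{p+1}\le Kn\delta^3$. Take $F\in\mathcal V_p(T)$ and $\Pi$ from Lemma \ref{boxes}.

The vector $\Pi F$ lies in a ball of radius $T$ and dimension at most $Ck(\log k)^p$. This ball has a $T/k$-net of log-cardinality at most $Ck(\log k)^{p+1}$. The vector $F-\Pi F$ is a convex combination of the vectors $\pm T(\I_A-\Pi\I_A)$, of which there are at most $2(n+1)^{2p}$. Following Maurey, average $\lceil k(\log k)^p\rceil$ independent draws from this combination. The expected squared error is at most $CT^2/k^2$, so some such average is within $CT/k$. Choosing $k\asymp T/\epsilon$, and noting that truncation is a contraction, we bound the covering numbers by
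\[
\log N(\epsilon,\mathcal U,\|\cdot\|_n)\le C(T/\epsilon)(\log n)^{p+1}\le Cn\delta^3/\epsilon,\qquad 1/n\le\epsilon\le 2M+1.
\]

For $t\ge\delta$, let $\mathcal R(t)$ be the expected absolute Rademacher supremum of $\mathcal U(t)=\{f\in\mathcal U:\|f\|\le t\}$. Symmetrization and contraction give
\begin{equation}\label{sym}
\E\sup_{\mathcal U(t)}|(\Pn-P)f^2|+\E\sup_{\mathcal U(t)}|(\Pn-P)\chi_lf|\le C\mathcal R(t).
\end{equation}
So the expected squared empirical radius of $\mathcal U(t)$ is at most $t^2+C\mathcal R(t)$. Dudley's entropy bound and Jensen's inequality yield $\mathcal R(t)\le C/n+C\delta^{3/2}\{t^2+\mathcal R(t)\}^{1/4}$. Hence $\mathcal R(t)\le C\delta^{3/2}t^{1/2}$.

For $t\ge4K\delta$, (\ref{sym}) and Markov's inequality show that some $f\in\mathcal U_n$ has $t/2<\|f\|\le t$ with probability at most $C(\delta/t)^{3/2}$. Summing over dyadic $t$ proves (i).

By (i), it suffices to prove (ii) with $\mathcal U(K'\delta)$ in place of $\mathcal U_n$, for each fixed $K'$. Talagrand's inequality for bounded classes shows that, with probability at least $1-e^{-x}$,
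\[
\sup_{\mathcal U(K'\delta)}|(\Pn-P)\chi_lf|\le C\big\{\mathcal R(K'\delta)+\delta\sqrt{x/n}+x/n\big\}\le C(\delta^2+x/n).
\]
A union bound over $l$ completes the proof.
\end{proof}

\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aistleitner, C. and J. Dick (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167.

Bibaut, A. and M. van der Laan (2019). Fast rates for empirical risk minimization over c\`adl\`ag functions with bounded sectional variation norm. arXiv:1907.09244.

Bickel, P. and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31.

Bierens, H. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58.

Blei, R., F. Gao and W. Li (2007). Metric entropy of high dimensional distributions. \emph{Proc. Amer. Math. Soc.} 135.

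Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bruns-Smith, D., Z. Xie and A. Feller (2025). Ridge boosting is both robust and efficient. arXiv:2510.22083.

B\"uhlmann, P. (2006). Boosting for high-dimensional linear models. \emph{Ann. Statist.} 34.

B\"uhlmann, P. and B. Yu (2003). Boosting with the $L_2$ loss. \emph{J. Amer. Statist. Assoc.} 98.

Chen, T. and C. Guestrin (2016). XGBoost: a scalable tree boosting system. \emph{Proc. KDD}.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.} 21.

DeVore, R. and V. Temlyakov (1996). Some remarks on greedy algorithms. \emph{Adv. Comput. Math.} 5.

Dom\'inguez, M. and I. Lobato (2015). A simple omnibus overidentification specification test for time series econometric models. \emph{Econometric Theory} 31.

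Escanciano, J. C. and T. P\'erez-Izquierdo (2023). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643, revised 2026.

Fang, H., K. Tan and G. Hooker (2025). Statistical inference for gradient boosting regression. arXiv:2509.23127.

Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.} 29.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.

Hahn, J. and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81.

Ki, D. and A. Guntuboyina (2026). What functions does XGBoost learn? arXiv:2601.05444.

Kim, M., C. Kern, S. Goldwasser, F. Kreuter and O. Reingold (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{PNAS} 119.

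Klusowski, J. and J. Siegel (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Konyagin, S. and V. Temlyakov (1999). Rate of convergence of pure greedy algorithm. \emph{East J. Approx.} 5.

Lapenta, E. (2022). A bootstrap specification test for semiparametric models with generated regressors. arXiv:2212.11112.

Livshits, E. (2004). Rate of convergence of pure greedy algorithms. \emph{Math. Notes} 76.

Luo, Y., M. Spindler and J. K\"uck (2016). High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.

Mammen, E., C. Rothe and M. Schienle (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory} 32.

Nelson, J. and V. Temlyakov (2013). Greedy expansions in Hilbert spaces. \emph{Proc. Steklov Inst. Math.} 280.

Newey, W. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62.

Newey, W., F. Hsieh and J. Robins (2004). Twicing kernels and a small bias property of semiparametric estimators. \emph{Econometrica} 72.

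Schuler, A., Y. Li and M. van der Laan (2022). Lassoed tree boosting. arXiv:2205.10697.

Sil'nichenko, A. (2004). Rate of convergence of greedy algorithms. \emph{Math. Notes} 76.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Su, Y., J. Li and Y. Liu (2026). When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314.

van der Laan, M., D. Benkeser and W. Cai (2023). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. \emph{Int. J. Biostat.} 19.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, T. and B. Yu (2005). Boosting with early stopping: convergence and consistency. \emph{Ann. Statist.} 33.
\par}
\end{document}
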